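# A Short Proof of the Data-Rate Theorem for the Telephone Signaling Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khojasteh, Franceschetti, and Ranade studied an undisturbed scalar plant with growth rate $a>0$, whose sensor communicates only through the timing of randomly delayed symbols. The initial state is bounded and has a density, and the sensor uses i.i.d. waiting times. They showed that driving the state to zero in probability requires timing capacity $C\ge a$, and that $C>a$ suffices when the delays are exponential. We give a short proof of both statements. Necessity follows from one change of measure, and sufficiency from one expectation over a random tree. The proof uses no coding theorem, error exponent, or rate-distortion function. In the same model it covers all i.i.d. delays of finite positive mean. It yields almost sure exponential stabilization when $C>a$, and divergence in probability when $C<a$.

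**Index Terms.** Timing channel, data-rate theorem, tree codes, linear systems.

## I. INTRODUCTION

An unstable plant magnifies any uncertainty about its initial state, and a remote controller must remove this uncertainty at least as fast as it grows. Data-rate theorems make the balance precise. For undisturbed linear plants and discrete memoryless channels, the quantities to compare are the entropy rate of the plant and the Shannon capacity of the channel [3], [4].

Khojasteh, Franceschetti, and Ranade [1] gave such a theorem for the telephone signaling channel of Anantharam and Verdú [2], whose symbols carry nothing except their arrival times. In their model, which has i.i.d. waiting times and is recalled in Section II, a scalar plant with growth rate $a$ can be stabilized in probability only if $C\ge a$. For exponential delays it can be stabilized whenever $C>a$.

We derive both directions from two properties of the likelihood ratio of one channel use. Along the transmitted sequence, its logarithm obeys the law of large numbers. For a waiting time that was not transmitted, its mean is one. The same argument covers every delay law of finite positive mean, an extension that [1] leaves for future work. Table I compares the tools required.

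**Table I.** Tools used in the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Necessity | Rate-distortion bound and mutual information bound | One change of measure |
| Sufficiency | Coding theorem of [2] | One expectation |
| From estimates to control | Extension between estimation times and a convolution estimate | Linear interpolation |

The ingredients have a long history. We keep the tree quantizer and maximum likelihood decoding of [1]. Random tree codes, and the grouping of wrong paths by the point where they leave the true path, appear in the work of Forney [5] and of Sahai and Mitter [6]. Como, Fagnani, and Zampieri [7] studied the transmission of one real number with growing accuracy. The mean-one property underlies Shannon's bound [10], and Lomnitz and Feder [11] used it for a very short proof of the block coding theorem. Our converse is a strong converse in the manner of Wolfowitz [12]; see also [13] for strong converses in control. What we add is a single weighted sum, equation (10), that handles all branching points of the tree at once.

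Section II gives the model and Section III outlines the argument. Sections IV and V treat estimation and stabilization. Section VI compares proofs, Section VII works out the exponential case, and Section VIII concludes. The two estimation theorems are proved in the Appendix.

### A. Notation

Logarithms are natural and information is measured in nats. We write $P_Y$ for the law of $Y$ and $D^n$ for $(D_1,\dots,D_n)$. A letter without its index denotes a generic term of an i.i.d. sequence.

## II. SYSTEM AND CHANNEL MODEL

The plant is

$$
\dot X(t)=aX(t)+bU(t),\qquad a>0,\quad b\neq0. \tag{1}
$$

The initial state has a density $p$ and satisfies $|X(0)|<L$ for a known $L$. The bounded differential entropy assumed in [1] implies that a density exists.

### A. The channel

When the $(i-1)$th symbol arrives, the sensor is notified at once. It waits for a time $W_i\ge0$ and sends the next symbol, which is delayed by $S_i\ge 0$. The inter-reception times, the reception times, and the number of receptions by time $t$ are

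$$
D_i=W_i+S_i,\qquad \mathcal T_n=\sum_{i=1}^nD_i,\qquad N(t)=\max\{n\ge 0:\mathcal T_n\le t\}.
$$

The delays are i.i.d. with $0<\mathbb E(S)<\infty$. We omit the trivial case of zero delay.

### B. Capacity of the channel

**Theorem 1 (Anantharam and Verdú [2]).** *The timing capacity is*

$$
C=\sup_W\frac{I(W;W+S)}{\mathbb E(W+S)}, \tag{2}
$$

*where $W\ge0$ has finite mean and is independent of $S$. For exponential delays, $C=1/(e\,\mathbb E(S))$.*

The operational meaning of $C$ is never used below, so (2) may be read as a definition.

### C. The sensor

A random element $Z$ holds the codebook and any other randomization, and is known at both ends. The three objects $X(0)$, $Z$, and $\{S_i\}$ are independent. Each $W_i$ is a function of $(X(0),Z)$, so acknowledgments play no part in choosing it. Following the standing assumption of [1], we require the $W_i$ to be i.i.d. with finite mean. The word *sensor* always includes this requirement.

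### D. The controller

A *controller* chooses a locally integrable input $U(t)$ as a measurable function of $Z$ and of the receptions in $[0,t]$. An *estimator* produces a real number from the same data. Probabilities are taken over $X(0)$, $Z$, and the delays.

## III. MAIN RESULTS

Solving (1) gives

$$
X(t)=e^{at}\bigl(X(0)-z(t)\bigr),\qquad z(t)=-b\int_0^te^{-as}U(s)\,ds. \tag{3}
$$

Stabilization therefore amounts to guessing $X(0)$ with an error much smaller than $e^{-at}$. Write $I=I(W;W+S)$.

### A. Necessary condition

A guess made without observations reaches accuracy $e^{-at}$ with probability of order $e^{-at}$, once large values of $p$ are discarded. About $t/\mathbb E(D)$ symbols arrive by time $t$, and each improves the chance of success by a factor of about $e^I$. This forces $I\ge a\,\mathbb E(D)$ (Theorems 2 and 4).

### B. Sufficient condition

The sensor describes $X(0)$ on nested grids, refined by $\rho<I$ nats per symbol. Over any final stretch of $m$ symbols, the log-likelihood of the true cell gains $Im+o(n)$, where $n$ is the total number received. No cell that branched off at the start of that stretch gains more than $\rho m+o(n)$. The most likely cell must therefore have branched off within the last $o(n)$ symbols. This is accurate enough when $\rho>a\,\mathbb E(D)$ (Theorems 3 and 5).

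## IV. THE ESTIMATION PROBLEM

The open-loop state is $X_e(t)=e^{at}X(0)$, and $\hat X_e(t)$ denotes an estimate of it.

Suppose that $I<\infty$. By the definition of mutual information, $P_{W,D}$ then has a density $\ell$ with respect to $P_W\times P_D$, and $\ln\ell(W,D)$ is integrable with mean $I$. For $P_W$-almost every $w$, the function $\ell(w,\cdot)$ is the density of $w+S$ with respect to $P_D$. Since $\ell$ is a probability density,

$$
\mathbb E\,\ell(W',D)=1\quad\text{if }W'\sim P_W\text{ is independent of }D. \tag{4}
$$

Put $\Lambda_n=\sum_{i=1}^n\ln\ell(W_i,D_i)$, with $\Lambda_0=0$. The pairs $(W_i,D_i)$ are i.i.d. The strong law of large numbers and the bounds $\mathcal T_{N(t)}\le t<\mathcal T_{N(t)+1}$ give, almost surely,

$$
\frac{\Lambda_n}{n}\to I,\qquad \frac{\mathcal T_n}{n}\to\mathbb E(D),\qquad \frac{N(t)}{t}\to\frac1{\mathbb E(D)}. \tag{5}
$$

### A. Necessary condition

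**Theorem 2.** *In the model of Section II, suppose that the sensor has $I(W;W+S)<a\,\mathbb E(W+S)$. Then, for every estimator and every $M>0$,*

$$
\lim_{t\to\infty}\mathbb P\bigl(|X_e(t)-\hat X_e(t)|\le M\bigr)=0.
$$

*Consequently, if the error tends to zero in probability along some deterministic sequence $t_n\to\infty$, then*

$$
I(W;W+S)\ge a\,\mathbb E(W+S)\qquad\text{and}\qquad C\ge a. \tag{6}
$$

The proof is in Appendix A.

### B. Sufficient condition

**Theorem 3.** *In the model of Section II, suppose that $C>a$. Then there are a sensor, an estimator, and a constant $\beta>0$ such that, almost surely,*

$$
e^{\beta t}\,|X_e(t)-\hat X_e(t)|\to0\qquad\text{as }t\to\infty.
$$

The proof is in Appendix B.

## V. THE STABILIZATION PROBLEM

The reception times do not depend on $U$, so they are the same in open and closed loop.

### A. Necessary condition

**Theorem 4.** *In the model of Section II, if $X(t)\to0$ in probability, then (6) holds. If $I(W;W+S)<a\,\mathbb E(W+S)$, and in particular if $C<a$, then $|X(t)|\to\infty$ in probability under every controller.*

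*Proof.* As in [1, Lemma 2], the controller defines an estimator, $\hat X_e(t)=e^{at}z(t)$. By (3) its error is exactly $X(t)$. Apply Theorem 2. ∎

### B. Sufficient condition

**Theorem 5.** *In the model of Section II, suppose that $C>a$. Then there are a sensor, a controller, and a constant $\beta>0$ such that $e^{\beta t}X(t)\to0$ almost surely. In particular, $X(t)\to0$ in probability.*

*Proof.* Take the sensor, the estimator, and $\beta$ from Theorem 3. Let $\xi_{-1}=0$ and $\xi_j=e^{-aj}\hat X_e(j)$ for integers $j\ge0$. Apply the causal input

$$
U(t)=-b^{-1}e^{at}(\xi_j-\xi_{j-1}),\qquad j\le t<j+1.
$$

By (3), $z$ moves linearly from $\xi_{j-1}$ to $\xi_j$ during $[j,j+1]$. On this interval, for $j\ge1$,

$$
|X(t)|\le e^{a(j+1)}\max_{i\in\{j-1,j\}}|X(0)-\xi_i|\le e^{2a}\max_{i\in\{j-1,j\}}|X_e(i)-\hat X_e(i)|.
$$

The right side is almost surely $o(e^{-\beta j})$. ∎

## VI. COMPARISON WITH PREVIOUS WORK

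### A. Comparison with the original proof

Theorems 2–5 contain the theorems with the same numbers in [1]. The necessary conditions there are (6) with $a$ replaced by $a(1-\nu)$, for arbitrary $\nu>0$. The sufficient conditions assume exponential delays and $C\ge a(1+\nu)$, and conclude convergence in probability. Our estimation results hold as $t\to\infty$ through all real values. They therefore cover the particular estimation times of [1], as well as its Corollary 1.

One difference goes beyond length. The sufficiency proof in [1] applies the block coding theorem to truncations of one infinite codebook, in order to recover all the bits sent so far. As we read it, this step needs further argument. The truncated codewords share prefixes, so they are not independent, and the newest bits affect only a few symbols. Our proof allows the last $o(n)$ levels of the tree to be decoded wrongly.

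### B. Comparison with tree-code arguments

The shortest other route we know adapts the anytime coding theorem of Sahai and Mitter [6, Theorem 5.1] to this channel. That argument applies Gallager's random coding bound [9] at each branching point, uses the positivity of the error exponent below capacity, and sums the resulting series. The analysis of spinal codes [8] follows a similar plan. A complete proof along these lines must include Gallager's bound and the analysis of its exponent.

Here the single expectation (11) replaces both. The price is that we obtain no exponential bound on error probabilities, which the anytime theorem does provide and which Theorems 3 and 5 do not need.

## VII. EXAMPLE: EXPONENTIAL DELAYS

Let $S$ be exponential with rate $\mu$, and put $\lambda=\mu/e$. Following [2], let $W$ be zero with probability $1/e$ and otherwise exponential with rate $\lambda$. Then

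$$
\mathbb E\,e^{-sD}=\frac{\mu+s}{e(\lambda+s)}\cdot\frac{\mu}{\mu+s}=\frac{\lambda}{\lambda+s},
$$

so $D$ is exponential with rate $\lambda$. Hence

$$
\ell(w,d)=e^{\,1-\mu(d-w)+\lambda d}\,\mathbf 1\{w\le d\},\qquad I=1-\mu\,\mathbb E(S)+\lambda\,\mathbb E(D)=1.
$$

Thus $I/\mathbb E(D)=\mu/e=C$, and stabilization is possible whenever $\mathbb E(S)<1/(ea)$, as in [1].

The decoder of Appendix B is easy to describe in this case. It discards every candidate that has a waiting time longer than the corresponding inter-reception time. Among the others, it picks one with the largest total waiting time.

## VIII. CONCLUSION AND OUTLOOK

For an undisturbed scalar plant and i.i.d. waiting times, the threshold $C=a$ follows from the law of large numbers and the normalization of a likelihood ratio. As in [1], the boundary case $C=a$ is not decided, and the converse is stated only for i.i.d. waiting times. The decoder searches exponentially many cells, so the result is one of existence. We have not treated disturbances or vector plants.

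## APPENDIX

### A. Proof of Theorem 2

Since $I<a\,\mathbb E(D)$, we can choose $R$ and $c$ with

$$
I<R<a\,\mathbb E(D),\qquad 1/\mathbb E(D)<c<a/R.
$$

Let $n=\lceil ct\rceil$. On the event $\{\mathcal T_n>t\}$, the data available at time $t$ are determined by $(Z,D^n)$. So there is a function $g$ with $\hat X_e(t)=e^{at}g(Z,D^n)$ on this event. For $K>0$, define

$$
A=\bigl\{|X(0)-g(Z,D^n)|\le Me^{-at},\ \ p(X(0))\le K\bigr\}.
$$

Let $\mathbb Q$ be the law under which $(X(0),Z)$ is distributed as before, while $D_1,\dots,D_n$ are i.i.d. with law $P_D$ and independent of $(X(0),Z)$. Under $\mathbb Q$ the guess $g(Z,D^n)$ is independent of $X(0)$. Integrating over $X(0)$ first gives

$$
\mathbb Q(A)\le2MKe^{-at}.
$$

Under $\mathbb P$, given $(X(0),Z)$, the $D_i$ are independent with densities $\ell(W_i,\cdot)$ relative to $P_D$. The true law of $(X(0),Z,D^n)$ therefore has density $e^{\Lambda_n}$ with respect to $\mathbb Q$, and

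$$
\mathbb P(A,\ \Lambda_n\le nR)\le e^{nR}\,\mathbb Q(A)\le 2MKe^{nR-at}.
$$

It follows that

$$
\mathbb P\bigl(|X_e(t)-\hat X_e(t)|\le M\bigr)\le\mathbb P(\mathcal T_n\le t)+\mathbb P(\Lambda_n>nR)+2MKe^{nR-at}+\mathbb P\bigl(p(X(0))>K\bigr). \tag{7}
$$

As $t\to\infty$, the first two terms vanish by (5), because $c\,\mathbb E(D)>1$ and $R>I$. The third vanishes because $cR<a$. Letting $K\to\infty$ removes the last term and proves the limit.

The first inequality in (6) follows by contraposition, and the second follows from (2). ∎

### B. Proof of Theorem 3

Since $C>a$, formula (2) supplies a law for $W$ with $I>a\,\mathbb E(D)$. We may take $I$ finite. For exponential delays, use the law in Section VII; for other delays, see the remark after the proof. Fix $\rho$ with

$$
a\,\mathbb E(D)<\rho<I.
$$

*Encoding.* For each $i\ge0$, divide $[-L,L)$ into $2^{\lfloor\rho i/\ln2\rfloor}$ equal half-open intervals, called the cells of level $i$. These partitions are nested, and for $k\le n$,

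$$
\text{a cell of level }k\text{ has length at most }4Le^{-\rho k}\text{ and contains at most }2e^{\rho(n-k)}\text{ cells of level }n. \tag{8}
$$

For every level $i\ge1$ and every cell of that level, draw an independent label with law $P_W$. These labels form $Z$. Let $w_i(y)$ be the label of the level-$i$ cell containing $y$. The sensor uses $W_i=w_i(X(0))$. These waiting times are i.i.d. for every value of $X(0)$.

*Decoding.* Let $G_n$ be the set of midpoints of the cells of level $n$. Let $\hat x_n$ be the leftmost maximizer over $y\in G_n$ of the score

$$
\prod_{i=1}^n\ell(w_i(y),D_i).
$$

The estimator is $\hat X_e(t)=e^{at}\hat x_{N(t)}$.

*Error analysis.* Condition on $X(0)=x$; the limits (5) still hold. For $y\in G_n$, let $k(y)\in\{0,\dots,n\}$ be the last level up to $n$ at which $y$ and $x$ lie in the same cell. The first $k(y)$ labels of $y$ are the transmitted ones, so its score is $e^{\Lambda_{k(y)}}F_n(y)$, where

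$$
F_n(y)=\prod_{k(y)<i\le n}\ell(w_i(y),D_i). \tag{9}
$$

The labels in (9) belong to cells that do not contain $x$, so the sensor never uses them. They are therefore independent of each other and of the i.i.d. sequence $\{D_i\}$. By (4), $\mathbb E\,F_n(y)=1$.

Now define

$$
Y_n=\sum_{y\in G_n}e^{-\rho(n-k(y))}F_n(y). \tag{10}
$$

By (8), at most $2e^{\rho(n-k)}$ points of $G_n$ have $k(y)=k$. Hence

$$
\mathbb E\,Y_n\le2(n+1). \tag{11}
$$

The series $\sum_{n\ge1}Y_n/n^3$ thus has finite mean. So, almost surely, $Y_n\le n^3$ for all large $n$.

Write $k_n=k(\hat x_n)$. The midpoint of the cell containing $x$ has score $e^{\Lambda_n}$, and $\hat x_n$ scores at least as much. Therefore, for all large $n$,

$$
\Lambda_n-\Lambda_{k_n}\le\ln F_n(\hat x_n)\le\rho(n-k_n)+\ln Y_n\le\rho(n-k_n)+3\ln n.
$$

By (5), $\max_{k\le n}|\Lambda_k-kI|=o(n)$ almost surely, so the left side equals $I(n-k_n)+o(n)$. Since $I>\rho$, we conclude that $n-k_n=o(n)$.

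The points $x$ and $\hat x_n$ share a cell of level $k_n$, so (8) gives

$$
|x-\hat x_n|\le4Le^{-\rho k_n}=e^{-\rho n+o(n)}.
$$

Substituting $n=N(t)=t/\mathbb E(D)+o(t)$ yields, almost surely,

$$
|X_e(t)-\hat X_e(t)|\le\exp\Bigl\{-\Bigl(\frac{\rho}{\mathbb E(D)}-a\Bigr)t+o(t)\Bigr\}.
$$

This holds for every $x$, so any $\beta$ with $0<\beta<\rho/\mathbb E(D)-a$ satisfies the theorem. ∎

**Remark (reduction to finite $I$).** This step is needed only for the extension to non-exponential delays. If $I=\infty$, replace $W$ by $W^{(m)}=\min\{m,\lfloor mW\rfloor/m\}$. This variable takes finitely many values, so its mutual information $I_m$ with $W^{(m)}+S$ is finite. Also $W^{(m)}\le W$ and $W^{(m)}\to W$.

Relative entropy is jointly lower semicontinuous under weak convergence of its two arguments [14]. Applying this to the joint laws and the products of their marginals gives $I_m\to\infty$. Thus $a\,\mathbb E(W^{(m)}+S)<I_m<\infty$ for large $m$.

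## REFERENCES

[1] M. J. Khojasteh, M. Franceschetti, and G. Ranade, "Stabilizing a linear system using phone calls when time is information," arXiv:1804.00351.

[2] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 4–18, 1996.

[3] S. Tatikonda and S. Mitter, "Control over noisy channels," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1196–1201, 2004.

[4] A. S. Matveev and A. V. Savkin, "An analogue of Shannon information theory for detection and stabilization via noisy discrete communication channels," *SIAM J. Control Optim.*, vol. 46, no. 4, pp. 1323–1367, 2007.

[5] G. D. Forney, Jr., "Convolutional codes II. Maximum-likelihood decoding," *Inf. Control*, vol. 25, no. 3, pp. 222–266, 1974.

[6] A. Sahai and S. Mitter, "Source coding and channel requirements for unstable processes," arXiv:cs/0610143.

[7] G. Como, F. Fagnani, and S. Zampieri, "Anytime reliable transmission of real-valued information through digital noisy channels," *SIAM J. Control Optim.*, vol. 48, no. 6, pp. 3903–3924, 2010.

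[8] H. Balakrishnan, P. Iannucci, J. Perry, and D. Shah, "De-randomizing Shannon: The design and analysis of a capacity-achieving rateless code," arXiv:1206.0418.

[9] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, pp. 3–18, 1965.

[10] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inf. Control*, vol. 1, pp. 6–25, 1957.

[11] Y. Lomnitz and M. Feder, "A simpler derivation of the coding theorem," arXiv:1205.1389.

[12] J. Wolfowitz, "The coding of messages subject to chance errors," *Illinois J. Math.*, vol. 1, pp. 591–606, 1957.

[13] C. Kawan and S. Yüksel, "Invariance properties of controlled stochastic nonlinear systems under information constraints," arXiv:1901.02825.

[14] E. C. Posner, "Random coding strategies for minimum entropy," *IEEE Trans. Inf. Theory*, vol. 21, no. 4, pp. 388–391, 1975.
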